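\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{{\rm Probability}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Superfast Low-Rank Approximation with\\ the Narrowest Class of Hard Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\begin{itemize}
\item
A superfast algorithm for Low-Rank Approximation (LRA) reads a small part of its input and therefore has hard inputs. Pan, Luan, Svadlenka, and Zhao proved that such inputs are rare among perturbed factor-Gaussian matrices. From $l$ rows and columns of an $n\times n$ matrix they obtain a spectral error within a factor $O(n/l)$ of the norm of the perturbation, with a failure probability exponentially small in $l$.
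\item
We determine {\em how rare hard inputs can be made}. Consider a well-conditioned two-sided factor-Gaussian matrix of rank $r$, and algorithms that read $nl$ entries, $Cr\le l\le n/4$. The least attainable probability that some perturbation is amplified by more than a factor $t$ is
$$\exp\big(-\Theta(n\ln(1+tl/n))\big)$$
for all $t\ge C\sqrt{n/l}\,\log^{3/2}(n/l)$. For $t\le\sqrt{n/(8l)}$ it is at least $1/4$.
\item
Thus, with the same order of the error and of the number of entries, the exponent of the failure probability grows from $l$ to $n$. Alternatively, the error factor drops almost to its square root, and the exponent still grows to $\sqrt{nl}$.
\item
The upper bound is attained by a deterministic {\em staircase} variant of Cross-Approximation, and the lower bound holds for every deterministic adaptive algorithm. Neither fixed multipliers nor iterations with whole rows and columns can achieve an exponent beyond $O(l\log t)$.
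\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Superfast LRA and its hard inputs}

An algorithm for LRA of an $m\times n$ matrix is {\em superfast} if it uses far fewer than $mn$ entries and arithmetic operations. It cannot be accurate on all inputs, since it cannot notice a change in an unread entry. Nevertheless sparse sampling and Cross-Approximation (C--A) work well in practice.

Pan, Luan, Svadlenka, and Zhao \cite{PLSZ16} explained this by means of {\em dual sampling}: they fix the multipliers and let the input $M=L+E$ be a perturbation of a random rank-$r$ matrix $L$ with Gaussian factors. Their main estimate \cite[Theorem 6.4]{PLSZ16} says that, for small $E$, projecting $M$ onto $l$ sampled columns leaves an error $O(\sqrt{n/l})\|E\|$. The computation becomes superfast when the projection is replaced by a fit on $k$ sampled rows. For two Gaussian factors this costs a further factor $O(\sqrt{m/k})$ \cite[Theorems 6.5 and 6.6]{PLSZ16}. The estimates fail with a probability exponentially small in $\min\{k,l\}-r$, and in this sense the class of hard inputs is narrow.

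This probability, however, does not decrease as the matrix grows. For fixed $r$, $k$, and $l$ it is a constant, although the algorithm reads more and more entries. We ask how narrow the class of hard inputs can be for the best superfast algorithm.

Call $L$ {\em $t$-hard} for an algorithm if, for some $E$, its error on the input $L+E$ exceeds $t\|E\|$. The table shows the known results and our answer for $n\times n$ well-conditioned two-sided factor-Gaussian matrices and $O(nl)$ entries read, where $l$ is at least a large constant times $r$.

\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Algorithm & Error factor $t$ & $-\ln\Prob\{t\text{-hard}\}$\\ \hline
Dual sampling \cite{PLSZ16} (small $E$) & $O(n/l)$ & $\Omega(l)$\\
Fixed multipliers or C--A (Theorem \ref{thold}) & $t\ge2$ & $O(l\log t)$\\
Algorithm \ref{alg} (Theorem \ref{thmain}) & $t\ge C\sqrt{n/l}\log^{3/2}(n/l)$ & $\Omega(n\ln(1+tl/n))$\\
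Any algorithm (Theorem \ref{thmain}) & $t\ge1$ & $O(n\ln(1+tl/n))$\\ \hline
\end{tabular}
\end{center}

The optimal exponent grows linearly in $t$, as $lt$, until it reaches order $n$ at $t=n/l$. Far beyond this point we also find the leading constant: the exponent is $(1+o(1))\,n\ln(tl/n)$ if $r\ll l\ll n$. We need no bound on the norm of $E$, which may depend on $L$ and on the algorithm.

For example, let $r$ be fixed and let $O(n)$ entries be read. Dual sampling has the error factor $O(n)$ with a constant failure probability. Our algorithm has the same factor with failure probability $e^{-\Omega(n)}$, or the factor $O(\sqrt n\log^{3/2}n)$ with failure probability $e^{-\Omega(\sqrt n\log^{3/2}n)}$. Both exponents have optimal order.

The scope of the result is as follows. We assume that both factors of $L$ are Gaussian; with a single Gaussian factor no such gain is possible (Remark \ref{reone}). We work in exact arithmetic and have not optimized the constants. The optimal exponent remains open for $t$ between the orders $\sqrt{n/l}$ and $\sqrt{n/l}\log^{3/2}(n/l)$.

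\subsection{Related works}

The closest successor of \cite{PLSZ16} is \cite[Theorem 5.2]{PLSZ19}. For a small fixed perturbation it bounds the error of the projection onto the sampled columns by $\sqrt{1+100n/l}$ times the optimum. Its bound on the failure probability is
$e^{-(l-r)/20}+e^{-(n-r)/20}+e^{-n/72}$,
and the superfast version again incurs an additional error factor. CUR approximations \cite{GTZ97} on fixed index sets are studied for factor-Gaussian inputs in \cite{GLPSZ19}, and by means of local expansions in \cite{H26}.

Chiu and Demanet \cite{CD13} and Cortinovis and Ying \cite{CY24} analyze sublinear selection of rows and columns under incoherence assumptions. Their confidence is also governed by the number of sampled rows and columns. Krishnamurthy and Singh \cite{KS14} show that adaptive sampling of entries weakens the incoherence assumptions needed for completion and approximation. We know of no earlier work that determines the optimal failure probability of superfast LRA on factor-Gaussian inputs.

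Several of our tools have precedents. Low-rank matrices have been assembled from chains of overlapping submatrices in \cite{BY14} and \cite{ZT24}, where the submatrices are given in advance. A non-adaptive staircase pattern is used for rank testing in \cite{BLWZ19}. Lemma \ref{lesel} is a subset selection result of a known kind (cf.\ \cite{AB13}, \cite{ALSW21}, \cite{KO25}), which we prove for completeness by the barrier method of \cite{BSS12}. Our lower bounds are quantitative forms of the adversary argument of \cite[Appendix E]{PLSZ16}. The new points are the choice of a staircase that no small perturbation can mislead, its probabilistic analysis, and the matching lower bound.

\subsection{Organization of the paper}

Sections \ref{sdef} and \ref{srnd} contain definitions and auxiliary results on deterministic and random matrices. In Section \ref{smain} we state the main theorem, describe the algorithm, and estimate its failure probability. In Section \ref{slow} we prove the lower bounds. Appendix \ref{sapp} contains the proof of the deterministic error estimate, and Appendix \ref{ssel} covers subset selection.

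\section{Matrix Computations: Definitions and Auxiliary Results}\label{sdef}

\subsection{Basic definitions}

\begin{itemize}
\item All matrices are real, $m\ge n$, and $[k]:=\{1,\dots,k\}$.
\item $\|\cdot\|$ is the spectral norm and $\sigma_j(W)$ is the $j$th largest singular value of $W$.
\item $W_r$ is a rank-$r$ truncation of the SVD of $W$, and $W_r^+$ is its pseudo inverse.
\item $W_{\I,\J}$, $W_{\I,:}$, and $W_{:,\J}$ are submatrices. Their rows and columns keep their original indices.
\item A flop is an arithmetic operation. As is customary, we charge $O(ab\min\{a,b\})$ flops for the SVD of an $a\times b$ matrix.
\item The input is $M=L+E\in\mathbb R^{m\times n}$, where $L$ has rank $r$ and compact SVD $UDV^T$. We write
$$\sigma:=\sigma_r(L),\quad \eps:=\|E\|,\quad
\alpha(\I):=\sigma_r(U_{\I,:}),\quad \beta(\J):=\sigma_r(V_{\J,:}).$$
Thus $\sigma_r(L_{\I,\J})\ge\sigma\alpha(\I)\beta(\J)$.
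\end{itemize}

\subsection{Auxiliary results}

\begin{lemma}\label{lesel}{\rm [Subset Selection. See Appendix \ref{ssel}.]}
Let $Q\in\mathbb R^{k\times r}$ have orthonormal columns and let $r\le k'\le k$. In $O(kk'r^2)$ flops one can compute a set $\mathcal S=\mathcal S(Q,k')$ of $k'$ row indices such that
$$\sigma_r(Q_{\mathcal S,:})^2\ge\big(1-4\sqrt{r/k'}\big)\,k'/k.$$
\end{lemma}

\begin{lemma}\label{lepert}{\rm [Singular Vectors of a Perturbed Submatrix.]}
Let $\alpha(\I)\beta(\J)>0$, and let the columns of $Q$ be $r$ top right singular vectors of $M_{\I,\J}$. Then

(i) $\beta(\J')\ge\sigma_r(Q_{\J',:})\,\beta(\J)-2\eps/(\sigma\alpha(\I))$ for every $\J'\subseteq\J$ with $|\J'|\ge r$;

(ii) $\sigma_r(V_{\J,:}^TQ)\ge\beta(\J)/2$ if $4\eps\le\sigma\alpha(\I)\beta(\J)$.
\end{lemma}

\begin{proof}
Write $\eta:=2\eps/(\sigma\alpha(\I)\beta(\J))$, and let $V_{\J,:}=\bar QR$ be a thin QR factorization, so that $\sigma_r(R)=\beta(\J)$. Since $\sigma_{r+1}(M_{\I,\J})\le\eps$, we have $\|L_{\I,\J}(I-QQ^T)\|\le2\eps$, and hence $\|\bar Q^T(I-QQ^T)\|\le\eta$.

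The ranges of $Q$ and $\bar Q$ have equal dimensions. Therefore $Q=\bar QW+Z$, where $W:=\bar Q^TQ$, $\|W\|\le1$, $\|Z\|\le\eta$, and $\sigma_r(W)^2\ge1-\eta^2$. It follows that $\sigma_r(\bar Q_{\J',:})\ge\sigma_r(Q_{\J',:})-\eta$. Now (i) follows from $V_{\J',:}=\bar Q_{\J',:}R$, and (ii) from $V_{\J,:}^TQ=R^TW$.
\end{proof}

\section{Random Matrices and Hard Inputs}\label{srnd}

\subsection{The input model}

\begin{definition}{\rm [Factor-Gaussian Matrices, cf.\ \cite[Definition 4.1]{PLSZ16}.]}
A two-sided factor-Gaussian matrix of rank $r$ is $L=G\Sigma H^T$, where $G\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{n\times r}$ are independent Gaussian matrices, that is, have independent standard normal entries, and $\Sigma$ is a fixed positive definite diagonal matrix. We write $\kappa:=\|\Sigma\|\,\|\Sigma^{-1}\|$.
\end{definition}

In \cite{PLSZ16} the matrix $\Sigma$ is well-conditioned by definition. We display the dependence on $\kappa$; any known upper bound on it can be used instead.

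\begin{definition}{\rm [Hard Inputs.]}
A $q$-entry algorithm is a deterministic, Borel measurable procedure that reads at most $q$ entries of $M$, choosing them adaptively, and outputs a matrix $X(M)$. A matrix $L$ is $t$-hard for it if there is a matrix $E$ such that
$$\|M-X(M)\|>t\,\|E\|\quad{\rm for}\quad M=L+E.$$
We let $\pi(q,t)$ be the infimum, over all $q$-entry algorithms, of the probability that $G\Sigma H^T$ is $t$-hard.
\end{definition}

By conditioning on the random choices, our lower bounds extend to randomized algorithms, provided that $E$ may depend on those choices.

\subsection{Estimates for Gaussian matrices}

Let $G$ be a $k\times r$ Gaussian matrix, $k\ge400r$. For $y\ge1$ and $x\ge0$,
\begin{align*}
\Prob\{\|G^+\|\ge ye\sqrt k/(k-r+1)\}&\le y^{-(k-r+1)},\\
\Prob\{\|G\|\ge\sqrt k+\sqrt r+x\}&\le e^{-x^2/2}
\end{align*}
(see \cite[Proposition 10.4]{HMT11} and \cite[Theorem II.13]{DS01}). Consequently, for both $\xi=\sqrt k/\sigma_r(G)$ and $\xi=\|G\|/\sqrt k$,
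\begin{equation}\label{eqtail}
\Prob\{\xi\ge3z\}\le z^{-(k-r+1)}\quad{\rm for}~z\ge1.
\end{equation}
Integration gives
\begin{equation}\label{eqmom}
\mathbb E\,\xi^{k-r}\le(k-r+1)\,3^{k-r}\le6^{k-r}.
\end{equation}

\begin{lemma}\label{lezeta}{\rm [Disjoint Blocks of a Gaussian Matrix.]}
Let $G_1,\dots,G_B$ be disjoint $s\times r$ submatrices of a $k\times r$ Gaussian matrix $G$, where $s\ge400r$. Write
$$h:=B(s-r),\qquad \zeta(G):=\frac{\|G\|}{\sqrt k}\prod_{a=1}^B\Big(\frac{\sqrt s}{\sigma_r(G_a)}\Big)^{1/B}.$$
Then $\mathbb E\,\zeta(G)^h\le18^h$.
\end{lemma}

\begin{proof}
Let $F(G):=\prod_a(\sqrt s/\sigma_r(G_a))^{s-r}$. By independence and (\ref{eqmom}), $\mathbb EF(G)\le6^h$. Take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. Since $\|G\|\le2\max_{x\in\mathcal N}\|Gx\|$ and $y\le e^{y^2/4}$ for all real $y$,
$$\zeta(G)^h\le2^h\sum_{x\in\mathcal N}e^{h\|Gx\|^2/(4k)}F(G).$$
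Note that $h\le k$ and put $\lambda:=(1-h/(2k))^{-1/2}$. The Gaussian density multiplied by $e^{h\|Gx\|^2/(4k)}$ equals $\lambda^k$ times the density of $GS$, where $S:=I+(\lambda-1)xx^T$. Here $\lambda^k\le2^{h/2}$, and $F(GS)\le F(G)$ because $\sigma_r(S)\ge1$. Hence $\mathbb E\,\zeta(G)^h\le5^r(12\sqrt2)^h$. This is at most $18^h$ because $h\ge399r$.
\end{proof}

\begin{lemma}\label{lebox}{\rm [A Long Gaussian Vector in a Box.]}
Let $g\in\mathbb R^k$ be Gaussian, let $w_1,\dots,w_k\ge0$, and let $w_i\le1$ for at least $k/4$ indices. Then
$$\Prob\{\max_i w_ig_i^2\le1~{\rm and}~\|g\|^2\ge k/50\}\ge\frac12\prod_{i=1}^k(1+2w_i)^{-1/2}.$$
\end{lemma}

\begin{proof}
A square contains its inscribed disc, and so
$$\Prob\{|g_i|\le a\}^2\ge1-e^{-a^2/2}\ge(1+2/a^2)^{-1}.$$
Hence the box has probability at least $\prod_i(1+2w_i)^{-1/2}$. Conditioned on the box, the coordinates are independent. If $w_i\le1$, then $|g_i|<0.4$ has conditional probability at most $0.32/0.68<1/2$. So, with conditional probability at least $1/2$, at least $k/8$ coordinates satisfy $g_i^2\ge0.16$.
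\end{proof}

\section{Superfast LRA by Means of Staircase Cross-Approximation}\label{smain}

\subsection{Overview}

For a number $q$ of entries and an error factor $t\ge1$ write
$$N:=\frac{mn}{q},\qquad \tau:=\frac{tq}{n\sqrt{mn}}.$$
If $m=n$ and $q=nl$, then $N=n/l$ and $\tau=tl/n$.

\begin{theorem}\label{thmain}{\rm [The Optimal Probability of a Hard Input.]}
There are absolute constants $C,c>0$ with the following properties. Let $L$ be an $m\times n$ two-sided factor-Gaussian matrix of rank $r$, and let
$$Cmr\le q\le\frac{n^2}{4\log_2^3(2m/n)}.$$

(i) Let $t\ge C\kappa\sqrt N\log_2^{3/2}(2N)$. Then Algorithm \ref{alg}, with suitable parameters, reads at most $q$ entries, uses $O(q^{3/2}+qr^2)$ flops, and outputs a matrix $X$ of rank at most $r$ in factored form. With a probability at least $1-(1+\tau/\kappa)^{-cn}$,
$$\|M-X\|\le t\,\|E\|\quad\text{for all inputs }M=L+E\text{ simultaneously.}$$

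(ii) Let $m=n$, $q=nl$, and $\tau\ge C\kappa$. Then the conclusion of (i) holds with failure probability at most $(C\kappa/\tau)^{n(1-l/n-80r/l)}$.

(iii) For every $t\ge1$,
$$\pi(q,t)\ge\tfrac18(1+6100\tau)^{-n-q/n}.$$
If $1\le t\le\sqrt{N/8}$, then $\pi(q,t)\ge1/4$.
\end{theorem}

\begin{corollary}
Let $\kappa$ be bounded. Under the assumptions of claim (i),
$$\ln(1/\pi(q,t))=\Theta(n\ln(1+\tau)).$$
If $m=n$, $q=nl$, and $l/r$, $n/l$, and $\tau$ tend to infinity, then $\pi(q,t)=\tau^{-(1+o(1))n}$.
\end{corollary}

Here is the motivation for the algorithm. To fail very rarely it must touch many rows and columns, so it begins with many small diagonal blocks and keeps the best one. It then needs a few good columns, which it can afford to read in full. Selecting them at once is unsafe, because a small perturbation can make a few bad columns look good on a few rows. We therefore halve the set of columns repeatedly while doubling the set of rows on which they are examined. All the rectangles read have large areas, and so each step loses little.

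The rectangles form a staircase from a vertical strip to a horizontal one. We build the approximation along the whole staircase, rather than on the small intersection of the two strips, and this decreases the error factor.

\subsection{The algorithm}

A {\em chain} is an alternating sequence $\mathcal R_1,\mathcal C_1,\dots,\mathcal R_k,\mathcal C_k$ of row and column sets, where $k\ge2$, $\mathcal R_1=[m]$, and $\mathcal C_k=[n]$. Its {\em links} are the pairs $(\mathcal R_i,\mathcal C_i)$ and $(\mathcal R_{i+1},\mathcal C_i)$ of neighbors. Its {\em product} is
\begin{equation}\label{eqchain}
Y:=M_{\mathcal R_1,\mathcal C_1}(M_{\mathcal R_2,\mathcal C_1})_r^+M_{\mathcal R_2,\mathcal C_2}\cdots
(M_{\mathcal R_k,\mathcal C_{k-1}})_r^+M_{\mathcal R_k,\mathcal C_k}.
\end{equation}
This matrix has rank at most $r$. For $k=2$ it is the usual CUR approximation.

\begin{algorithm}\label{alg}{\rm [Staircase Cross-Approximation.]}
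\begin{description}
\item[{\sc Input:}] An $m\times n$ matrix $M$ and a target rank $r$.
\item[{\sc Output:}] A matrix $X$ of rank at most $r$, in factored form.
\item[{\sc Initialization:}] Fix a real $T\ge1$ and integers $s$ and $p$ such that
\begin{equation}\label{eqpar}
s\ge400r,\qquad K^3s\le p\le n,\qquad{\rm where}~K:=1+\lceil\log_2(m/p)\rceil.
\end{equation}
Write $B:=\lfloor p/s\rfloor$, $m_i:=\min\{2^{i-1}p,m\}$, and $n_i:=\min\{2^{i-1}p,n\}$ for $i\in[K]$. For an $m\times n$ matrix $W$, let $\mu(W)$ be the mean value of $\sigma_r$ over its first $B$ consecutive $s\times s$ diagonal blocks.
\item[{\sc Computations:}]~
\begin{enumerate}
\item Read these $B$ blocks of $M$ and compute $\mu(M)$. Let $M_{\I_*,\J_*}$ be a block with the largest $\sigma_r$.
\item Compute the matrix $Q$ of $r$ top right singular vectors of $M_{\I_*,[p]}$, and put $\J_0:=\J_*\cup\mathcal S(Q,s)$.
\item For $i=1,\dots,K-1$, let $s_i$ be the least number $400r\cdot2^j$, $j=0,1,\dots$, that is at least $ps/(Km_i)$. If $|\J_{i-1}|\le s_i$, put $\J_i:=\J_{i-1}$. Otherwise compute the matrix $Q$ of $r$ top right singular vectors of $M_{[m_i],\J_{i-1}}$, and put $\J_i:=\mathcal S(Q,s_i)$.
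\item Obtain row sets $\I_0,\dots,\I_{K-1}$ by applying stages 2 and 3 to $M^T$, with $\I_*$ and $\J_*$ interchanged and with $n_i$ in place of $m_i$.
\item Compute, in factored form, the product $Y$ of the chain
$$[m_K],\J_{K-1},\dots,[m_2],\J_1,[m_1],\J_0,\I_0,[n_1],\I_1,[n_2],\dots,\I_{K-1},[n_K].$$
\item Output $X:=Y$ if $\|Y\|\le3T\mu(M)$, and $X:=O$ otherwise.
\end{enumerate}
\end{description}
\end{algorithm}

\noindent{\bf Complexity estimates.}
Stage 1 reads at most $ps$ entries, stage 2 and its transpose read $2ps$, and $M_{\I_0,\J_0}$ has at most $4s^2\le4ps$. All other entries read lie in the rectangles $[m_i]\times\J_{i-1}$ and $\I_{i-1}\times[n_i]$, $i\in[K]$. We have $m_1|\J_0|\le2ps$ and, for $i\ge2$,
$$m_i|\J_{i-1}|\le m_is_{i-1}\le400rm_i+4ps/K.$$
The same bounds hold for the transposed side, and $\sum_in_i\le\sum_im_i\le3m$. So the algorithm reads at most
\begin{equation}\label{eqcount}
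q_0:=19ps+2400mr
\end{equation}
entries. Every submatrix whose SVD is computed has a side of length at most $2s$, so the SVDs take $O(q_0s)$ flops. The selections take $O(psr^2)$ flops, and forming the two factors of $Y$ and its norm takes $O(q_0r)$. Since $s\le\sqrt{q_0}$, the total is $O(q_0^{3/2}+q_0r^2)$.

\subsection{Deterministic error estimate}

\begin{definition}{\rm [Regular Matrices.]}
Let $\gamma\ge1$. A rank-$r$ matrix $L=UDV^T$ is $(\gamma,T)$-regular if

(a) for all $i\in[K]$, the singular values of $\sqrt{m/m_i}\;U_{[m_i],:}$ and $\sqrt{n/n_i}\;V_{[n_i],:}$ lie in $[1/\gamma,\gamma]$, and

(b) $\|L\|\le T\mu(L)$.
\end{definition}

Neither condition constrains a particular small set of rows or columns. This is why they fail so rarely.

\begin{theorem}\label{thdet}{\rm [Errors for a Regular Matrix. See Appendix \ref{sapp}.]}
If $L$ is $(\gamma,T)$-regular, then for every $E$ the output of Algorithm \ref{alg} satisfies
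$$\|M-X\|\le C_0\gamma^4T\,\|E\|,\qquad C_0:=21000.$$
\end{theorem}

\subsection{The case of a factor-Gaussian input}

Hereafter write $t_0:=\sqrt{mn}/s$.

\begin{lemma}\label{lereg}{\rm [Factor-Gaussian Matrices Are Regular.]}
Let $L=G\Sigma H^T$ and $z\ge2$. Condition (a) with $\gamma=9z^2$ fails with a probability at most $8z^{-(p-r+1)}$. Condition (b) fails with a probability at most $(324\kappa t_0/T)^{B(s-r)}$.
\end{lemma}

\begin{proof}
Apply (\ref{eqtail}) to $G_{[k],:}$ and $H_{[k],:}$ for all admissible $k\ge p$. Except with probability
$$4\sum_{k\ge p}z^{-(k-r+1)}\le8z^{-(p-r+1)},$$
all their singular values lie in $[\sqrt k/(3z),3z\sqrt k]$. This implies (a), because $U$ and $V$ equal $G(G^TG)^{-1/2}$ and $H(H^TH)^{-1/2}$ up to orthogonal right factors.

Next, $\|L\|\le\|\Sigma\|\,\|G\|\,\|H\|$, and the $a$th diagonal block $G_a\Sigma H_a^T$ has $r$th singular value at least $\sigma_r(\Sigma)\sigma_r(G_a)\sigma_r(H_a)$. Bound the arithmetic mean $\mu(L)$ from below by the geometric mean and obtain
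$$\|L\|/\mu(L)\le\kappa t_0\,\zeta(G)\zeta(H).$$
Now apply Lemma \ref{lezeta}, the independence of $G$ and $H$, and Markov's inequality.
\end{proof}

\noindent{\bf Proof of claims (i) and (ii) of Theorem \ref{thmain}.}

(i) Let $C_1:=80\cdot324\cdot9^4\cdot2^9C_0$ and $C\ge2C_1$. Put
$$\lambda:=\frac{\tau}{C_1\kappa},\qquad \bar\lambda:=\max\{1,\lambda\},\qquad z:=2\bar\lambda^{1/9},$$
$$p:=\lfloor n\min\{1,\lambda\}\rfloor,\qquad s:=\Big\lfloor\frac q{40p}\Big\rfloor,\qquad T:=324\kappa t_0z.$$

First verify (\ref{eqpar}). If $\lambda\ge1$, then $p=n$ and $K\le2\log_2(2m/n)$, so the upper bound on $q$ gives $K^3s\le p$. If $\lambda<1$, then
$$p=\Big\lfloor\frac{t\sqrt q}{C_1\kappa\sqrt N}\Big\rfloor\ge\sqrt q\,\log_2^{3/2}(2N).$$
Hence $m/p\le m/\sqrt q\le N$, $K\le2\log_2(2N)$, and again $K^3s\le p$. In both cases $s\ge400r$ because $q\ge Cmr$. By (\ref{eqcount}), at most $q$ entries are read.

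Since $s\ge q/(80p)$, we have
$$t_0\le80\,\frac pn\,\frac t\tau\le\frac{80t}{C_1\kappa\bar\lambda}.$$
For $\gamma=9z^2$ this gives $C_0\gamma^4T=324\cdot9^4C_0\kappa t_0z^9\le t$. By Theorem \ref{thdet}, a $(\gamma,T)$-regular matrix is not $t$-hard.

We have $Bs\ge p/2$ and $p\ge s\ge400r$. So Lemma \ref{lereg} bounds the probability of irregularity by $9z^{-p/3}\le z^{-p/4}$. Finally,
$$p\ln z\ge\frac n{18}\min\{1,\lambda\}(1+\ln\bar\lambda)\ge\frac n{18}\ln(1+\lambda)\ge\frac{n}{18C_1}\ln(1+\tau/\kappa).$$

(ii) Put $p:=n$, $s:=\lfloor l/40\rfloor$, and $T:=t/C_0$. Then $K=1$, (\ref{eqpar}) holds, at most $q$ entries are read, and condition (a) holds with $\gamma=1$ for every $L$. Furthermore $t_0\le80t/\tau$ and
$$B(s-r)\ge(n-s)(1-r/s)\ge n(1-l/n-80r/l).$$
Apply Theorem \ref{thdet} and the second estimate of Lemma \ref{lereg}. \qed

\begin{remark}{\rm [Ill-Conditioned Inputs.]}
The factor $\kappa$ is only needed to cover perturbations of arbitrary norm. Suppose that we admit only $\|E\|\le\sigma_r(L)/t$, a gap condition of the kind imposed in \cite[Theorem 6.4]{PLSZ16}, and always output $Y$. Then claims (i) and (ii) hold for every $\Sigma$ with $\kappa$ replaced by 1. Indeed, $\sigma\le\sigma_r(\Sigma)\|G\|\,\|H\|$, so Lemma \ref{lereg} holds with $\kappa=1$ for the condition $\sigma\le T\mu(L)$ in place of (b). This condition and $t\ge C_0\gamma^4T$ imply (\ref{eqsmall}), and they suffice for the proof of (\ref{eqY}).
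\end{remark}

\section{Lower Bounds on the Probability of a Hard Input}\label{slow}

\subsection{Hiding a rank-one term}

Write $L=L_0+\rho\,uv^T$, where $u$ and $v$ are the last columns of $G$ and $H$, and $\rho$ is the last diagonal entry of $\Sigma$. Then $L_0$, $u$, and $v$ are independent. For a set $\Omega$ of positions, let $W_\Omega$ be the matrix that agrees with $W$ on $\Omega$ and vanishes elsewhere.

\begin{lemma}\label{lehide}
Fix $t\ge1$, an algorithm, and $L_0$. Let $\Omega$ be the set of positions read on the input $L_0$. Given $L_0$, the probability that $L$ is $t$-hard is at least half the probability that
\begin{equation}\label{eqhide}
\|(uv^T)_\Omega\|<\|u\|\,\|v\|/(2t).
\end{equation}
\end{lemma}

\begin{proof}
Put $E:=-\rho(uv^T)_\Omega$. Then $M=L+E$ agrees with $L_0$ on $\Omega$, and so the output is $X(L_0)$, whatever $u$ and $v$ are. One of the two matrices $L_0\pm\rho uv^T$ is at distance at least $\rho\|u\|\,\|v\|$ from this output. Under (\ref{eqhide}) that distance exceeds $2t\|E\|$, and then $\|M-X\|>t\|E\|$. It remains to note that the map $u\mapsto-u$ preserves both the Gaussian measure and (\ref{eqhide}).
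\end{proof}

\subsection{Arbitrary algorithms}

\noindent{\bf Proof of claim (iii) of Theorem \ref{thmain}.}
Fix $\Omega$ with $|\Omega|\le q$. By symmetry of the coordinates, the squared Frobenius norm of $(uv^T)_\Omega/(\|u\|\,\|v\|)$ has expected value $|\Omega|/(mn)\le1/N$. So (\ref{eqhide}) has probability at least $1-4t^2/N$, which proves the second assertion.

For the first assertion, let $d_i$ and $d'_j$ count the positions of $\Omega$ in row $i$ and in column $j$. For unit vectors $x$ and $y$, the Cauchy--Schwarz inequality gives
$$\Big|\sum_{(i,j)\in\Omega}x_iu_iv_jy_j\Big|^2\le\sum_id_iu_i^2x_i^2\;\sum_jd'_jv_j^2y_j^2.$$
Therefore
\begin{equation}\label{eqschur}
\|(uv^T)_\Omega\|^2\le\max_i(d_iu_i^2)\,\max_j(d'_jv_j^2).
\end{equation}
We show that (\ref{eqhide}) has probability at least $\frac14(1+6100\tau)^{-n-q/n}$.

\smallskip
{\em Case 1: $\tau\le1/202$.} Put $\theta:=\sqrt{mn}/(101t)$, so that $q/\theta=101\tau n\le n/2$. Apply Lemma \ref{lebox} to $u$ with the weights $d_i/\theta$ and to $v$ with the weights $d'_j/\theta$. In each family at most $n/2$ weights exceed 1. On the two resulting events, $\|(uv^T)_\Omega\|\le\theta$ and $\|u\|\,\|v\|\ge\sqrt{mn}/50$, and so (\ref{eqhide}) holds. Their joint probability is at least
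$$\tfrac14e^{-2q/\theta}=\tfrac14e^{-202\tau n}\ge\tfrac14(1+404\tau)^{-n}.$$

{\em Case 2: $\tau>1/202$.} Now we concentrate $v$ on a column that is seldom read. Put $\theta:=\sqrt{mn}/(50t)$, so that $q/(n\theta)=50\tau$. Choose $j_0$ with $d'_{j_0}\le q/n$, and let $\Gamma$ be the set of rows read in that column. Define
$$w_i:=\frac{nd_i}{2q}+\frac q{\theta^2}\,{\bf 1}_{i\in\Gamma},\qquad w'_j:=\frac{2qd'_j}{n\theta^2}.$$
At most $n/2+q/n\le3m/4$ of the weights $w_i$ exceed 1. Consider the three independent events
$$\{\max_iw_iu_i^2\le1,~\|u\|^2\ge m/50\},\quad
\{\max_{j\ne j_0}w'_jv_j^2\le1\},\quad\{\sqrt n\le|v_{j_0}|\le2\sqrt n\}.$$
Suppose that all three occur. Then column $j_0$ of $(uv^T)_\Omega$ has norm at most $2\sqrt n\,\sqrt{|\Gamma|\theta^2/q}\le2\theta$. By (\ref{eqschur}), the matrix of the other columns has norm at most $\theta$. Since $3\theta<\sqrt{mn/50}/(2t)$, (\ref{eqhide}) holds.

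By Lemma \ref{lebox}, the first event has probability at least
$$\tfrac12e^{-n/2}(1+2q/\theta^2)^{-q/(2n)}\ge\tfrac12e^{-n}(1+100\tau)^{-q/n}.$$
Here we used $1+2q/\theta^2\le(n^2/q)(1+100\tau)^2$ and $(n^2/q)^{q/(2n)}\le e^{n/2}$. By the proof of that lemma and concavity of the logarithm, the second event has probability at least
$$\big(1+4q^2/(n\theta)^2\big)^{-n/2}\ge(1+100\tau)^{-n}.$$
The third has probability at least $\frac12e^{-2n}$. Multiply the three bounds and note that $e^3(1+100\tau)\le1+6100\tau$ in the present case.

Lemma \ref{lehide} completes the proof. \qed

\subsection{Fixed multipliers and customary C--A iterations}

Next we show that no sharper analysis of the customary algorithms could give Theorem \ref{thmain}.

\begin{theorem}\label{thold}{\rm [Limitations of the Customary Algorithms.]}
Let $1\le l\le n/2$ and $t\ge1$. Suppose that an algorithm either

(a) reads a fixed set of at most $ml$ entries, or

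(b) reads only entries from at most $l$ rows and $l$ columns, chosen adaptively.

\noindent Then $G\Sigma H^T$ is $t$-hard with a probability at least $\frac18(1+2500\,t^2l/n)^{-l}$.
\end{theorem}

\begin{proof}
Let $g\in\mathbb R^k$ be Gaussian, $k\ge n$, and let $\mathcal S$ be a set of at most $l$ indices. Lemma \ref{lebox}, with the weight $1250t^2l/k$ on $\mathcal S$ and 0 elsewhere, gives
\begin{equation}\label{eqsub}
\Prob\{\|g_{\mathcal S}\|\le\|g\|/(5t)\}\ge\tfrac12(1+2500\,t^2l/n)^{-l/2}.
\end{equation}

In case (b), let $\I$ and $\J$ be the rows and columns used on the input $L_0$. Then $\|(uv^T)_\Omega\|\le\|u_\I\|\,\|v\|+\|u\|\,\|v_\J\|$. Apply (\ref{eqsub}) twice and then Lemma \ref{lehide}.

In case (a), some row $i$ is read only in a set $\J$ of at most $l$ columns. Let $E$ equal $-\rho u_iv_j$ at the positions $(i,j)$, $j\in\J$, and vanish elsewhere. Then the output does not depend on $u_i$. For one of the two signs of $u_i$ it is at distance at least $\rho|u_i|\,\|v\|$ from $L$, whereas $\|E\|=\rho|u_i|\,\|v_\J\|$. Apply (\ref{eqsub}) to $v$.
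\end{proof}

\begin{remark}\label{reone}{\rm [Both Gaussian Factors Are Needed.]}
Let $r\le m/2$ and $1\le l\le n/8$, and fix any $ml$-entry algorithm. Consider $L=AH^T$, where $A$ consists of the coordinate vectors $e_1,\dots,e_{r-1},e_i$, $i\ge r$. Then $L=L_0+e_iv^T$, and $L_0$ does not depend on $i$. For some $i$, the expected number of entries read in row $i$ of $L_0$ is at most $2l$, so this number is at most $4l$ with a probability at least $1/2$. Repeat the proof of Lemma \ref{lehide} with the map $v\mapsto-v$, and use (\ref{eqsub}) with $4l$ in place of $l$. It follows that $L$ is $t$-hard with a probability at least $\frac18(1+10^4t^2l/n)^{-2l}$.
\end{remark}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Proof of the Error Estimate for Staircase Cross-Approximation}\label{sapp}

\subsection{Errors add up along a chain}

\begin{lemma}\label{lechain}
For a chain, let $\Lambda$ be the sum of $1/(\alpha(\mathcal R)\beta(\mathcal C))$ over all its links $(\mathcal R,\mathcal C)$. If $\Lambda$ is finite and $8\eps\Lambda\le\sigma$, then its product (\ref{eqchain}) satisfies $\|Y-L\|\le11\eps\Lambda$.
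\end{lemma}

\begin{proof}
Let $P_i$ and $Q_i$ be the matrices of $r$ top left and right singular vectors of $M_{\mathcal R_{i+1},\mathcal C_i}$. Its $r$th singular value is positive by the assumption, and
$$(M_{\mathcal R_{i+1},\mathcal C_i})_r^+=Q_i(P_i^TM_{\mathcal R_{i+1},\mathcal C_i}Q_i)^{-1}P_i^T.$$
Define the $r\times r$ matrices $a_i:=P_i^TU_{\mathcal R_{i+1},:}$ and $b_i:=V_{\mathcal C_i,:}^TQ_i$. By claim (ii) of Lemma \ref{lepert} and its transpose, $\|a_i^{-1}\|\le2/\alpha(\mathcal R_{i+1})$ and $\|b_i^{-1}\|\le2/\beta(\mathcal C_i)$. We can thus write
\begin{align*}
M_{\mathcal R_1,\mathcal C_1}Q_1&=(UD+\Delta_1)b_1,\\
P_i^TM_{\mathcal R_{i+1},\mathcal C_i}Q_i&=a_i(D+\Delta'_i)b_i&&(1\le i<k),\\
P_{i-1}^TM_{\mathcal R_i,\mathcal C_i}Q_i&=a_{i-1}(D+\Delta_i)b_i&&(1<i<k),\\
P_{k-1}^TM_{\mathcal R_k,\mathcal C_k}&=a_{k-1}(DV^T+\Delta_k),
\end{align*}
where the error matrix of a link $(\mathcal R,\mathcal C)$ has norm at most $4\eps/(\alpha(\mathcal R)\beta(\mathcal C))$. The sum $\delta$ of these norms is at most $4\eps\Lambda\le\sigma/2$. All factors $a_i$ and $b_i$ cancel in the product:
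$$Y=(UD+\Delta_1)(D+\Delta'_1)^{-1}(D+\Delta_2)\cdots(D+\Delta'_{k-1})^{-1}(DV^T+\Delta_k).$$
Evaluate it from the left, two factors at a time. For $S=I$ or $S=V^T$ we have the identity
\begin{multline*}
(UD+Z)(D+\Delta')^{-1}(DS+\Delta)\\
=UDS+U\Delta+(Z-U\Delta')\big(S+(D+\Delta')^{-1}(\Delta-\Delta'S)\big).
\end{multline*}
Since $\|(D+\Delta')^{-1}\|\le2/\sigma$, a step turns the error norm $\|Z\|$ into at most $(\|Z\|+d)(1+2d/\sigma)$, where $d:=\|\Delta\|+\|\Delta'\|$. Therefore $\|Y-L\|\le\delta e^{2\delta/\sigma}\le4e\,\eps\Lambda$.
\end{proof}

\subsection{The selected rows and columns}

By induction on $i$, stage 3 preserves the bound $|\J_i|\ge ps/(Km_i)$; at the start $|\J_0|\ge s$. The same holds for the sets $\I_i$. Hence, by (\ref{eqpar}), every link $(\mathcal R,\mathcal C)$ of stage 5 other than $(\I_0,\J_0)$ has area
\begin{equation}\label{eqarea}
|\mathcal R|\,|\mathcal C|\ge ps/K\ge K^2s^2.
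\end{equation}

\begin{lemma}\label{lesets}
Suppose that condition (a) holds, that $\sigma_r(L_{\I_*,\J_*})$ is positive and at least $4\eps$, and that $32\gamma^2t_0\eps\le\sigma$. Then, for $0\le i<K$,
$$\beta(\J_i)\ge\frac1{16\gamma}\sqrt{\frac{|\J_i|}n},\qquad
\alpha(\I_i)\ge\frac1{16\gamma}\sqrt{\frac{|\I_i|}m}.$$
\end{lemma}

\begin{proof}
We treat the column sets; the argument for the row sets is the same. Write $y_i:=\beta(\J_i)\sqrt{n/|\J_i|}$.

{\em Stage 2.} Let $\mathcal S:=\mathcal S(Q,s)$ and $\omega:=\sqrt{s/(2p)}\le1$. Then $\sigma_r(Q_{\mathcal S,:})\ge\omega$ by Lemma \ref{lesel}. The matrix $W:=M_{\I_*,[p]}QQ^T$ lies within $2\eps$ of $L_{\I_*,[p]}$, and $\|x^TW_{:,\mathcal S}\|\ge\omega\|x^TW\|$ for all $x$. For $x$ in the range of $U_{\I_*,:}$, which is also the range of $L_{\I_*,\J_*}$, we obtain
\begin{align*}
\omega\|x^TL_{\I_*,[p]}\|&\le\|x^TL_{\I_*,\mathcal S}\|+4\eps\|x\|\\
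&\le\|x^TL_{\I_*,\mathcal S}\|+\|x^TL_{\I_*,\J_*}\|\le2\|x^TL_{\I_*,\J_0}\|.
\end{align*}
The vectors $DU_{\I_*,:}^Tx$ fill $\mathbb R^r$. Hence $\beta(\J_0)\ge\omega\beta([p])/2$. Since $|\J_0|\le2s$, condition (a) gives $y_0\ge1/(4\gamma)$.

{\em Stage 3.} Proceed by induction, so that $y_{i-1}>0$. If no selection is made at step $i$, then $y_i=y_{i-1}$. Otherwise Lemma \ref{lesel}, claim (i) of Lemma \ref{lepert}, condition (a), and (\ref{eqarea}) give
$$y_i\ge\big(1-4\sqrt{r/s_i}\big)^{1/2}y_{i-1}-\frac{2\gamma\eps\sqrt{mn}}{\sigma\sqrt{m_i|\J_i|}}
\ge\big(1-4\sqrt{r/s_i}\big)^{1/2}y_{i-1}-\frac{2\gamma t_0\eps}{K\sigma}.$$
The sizes $s_i$ at the selection steps are distinct numbers $400r\cdot2^j$. So the sum of $4\sqrt{r/s_i}$ over these steps is at most $0.2\sum_{j\ge0}2^{-j/2}<3/4$, and the product of the coefficients $(1-4\sqrt{r/s_i})^{1/2}$ is at least $1/2$. Therefore
$$y_i\ge\frac{y_0}2-\frac{2\gamma t_0\eps}\sigma\ge\frac1{8\gamma}-\frac1{16\gamma}=\frac1{16\gamma}.$$
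\end{proof}

\subsection{Proof of Theorem \ref{thdet}}

Write $\mu:=\mu(L)$. Then $\mu>0$ by (b), and $|\mu(M)-\mu|\le\eps$.

Let $u$ and $v$ now denote the last columns of $U$ and $V$, and let $u_a$ and $v_a$ be their parts in the $a$th diagonal block. The matrix $L-\sigma uv^T$ has rank $r-1$, so the $r$th singular value of the $a$th block of $L$ is at most $\sigma\|u_a\|\,\|v_a\|$. The Cauchy--Schwarz inequality, condition (a), and the bound $p\le2Bs$ give
\begin{equation}\label{eqmu}
\mu\le\frac\sigma B\|u_{[p]}\|\,\|v_{[p]}\|\le\frac{\sigma\gamma^2p}{B\sqrt{mn}}\le\frac{2\gamma^2\sigma}{t_0}.
\end{equation}

First suppose that
\begin{equation}\label{eqsmall}
5120\gamma^4\eps\le\mu.
\end{equation}
Then $2560\gamma^2t_0\eps\le\sigma$ by (\ref{eqmu}). Also $\sigma_r(L_{\I_*,\J_*})\ge\mu(M)-\eps\ge\mu-2\eps$, and so Lemma \ref{lesets} applies.

By that lemma the link $(\I_0,\J_0)$ contributes at most $256\gamma^2t_0$ to $\Lambda$. There are fewer than $4K$ other links. By the same lemma, condition (a), and (\ref{eqarea}), each contributes at most $16\gamma^2t_0/K$. Thus $\Lambda\le320\gamma^2t_0$ and $8\eps\Lambda\le\sigma$. Now Lemma \ref{lechain}, (\ref{eqmu}), and the bound $\sigma\le T\mu$ give
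\begin{equation}\label{eqY}
\|Y-L\|\le3520\gamma^2t_0\eps\le7040\gamma^4T\eps.
\end{equation}
The middle expression is at most $11\sigma/8$. Hence
$$\|Y\|\le\tfrac{19}8\|L\|\le\tfrac{19}8T\mu\le3T\mu(M).$$
So the algorithm outputs $X=Y$, and $\|M-X\|\le(1+7040\gamma^4T)\eps$.

Finally suppose that (\ref{eqsmall}) fails. Stage 6 ensures that $\|X\|\le3T(\mu+\eps)$, and therefore
$$\|M-X\|\le\eps+\|L\|+\|X\|\le\eps+4T\mu+3T\eps\le20484\,\gamma^4T\eps.$$
This completes the proof. \qed

\section{Computation of the Subsets}\label{ssel}

\noindent{\bf Proof of Lemma \ref{lesel}.}
Put
$$x:=\sqrt{r/k'},\qquad\phi:=kx\ge1,\qquad\delta:=1/(k+3\phi),\qquad b_j:=j\delta-r/\phi.$$
We select rows $y^T$ of $Q$ one at a time. Let $A$ be the sum of $yy^T$ over the first $j$ selected rows. We maintain the conditions
$$A\succ b_jI,\qquad\tr(A-b_jI)^{-1}\le\phi,$$
which hold for $j=0$.

Suppose that they hold for some $j<k'$. The eigenvalues of $A-b_jI$ are at least $1/\phi\ge3\delta$. So $R:=(A-b_{j+1}I)^{-1}$ is positive definite and $\tr R\le2\phi$. By the Sherman--Morrison formula, adding a row $y^T$ decreases $\tr R$ by $y^TR^2y/(1+y^TRy)$. Select an unused row that maximizes this fraction.

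If $\tr R\le\phi$, the conditions hold for $j+1$. Otherwise $\tr R\le(r/\phi)\tr R^2$, because $(\tr R)^2\le r\tr R^2$. The matrices $yy^T$ of the unused rows sum to $I-A$. So the numerators of the fractions sum to
$$\tr R^2(I-A)=(1-b_{j+1})\tr R^2-\tr R\ge(1-(j+1)\delta)\tr R^2,$$
and the denominators sum to at most $k-j+2\phi\le1/\delta-j-1$. The largest fraction is therefore at least
$$\delta\tr R^2\ge\delta\tr\big(R(A-b_jI)^{-1}\big)=\tr R-\tr(A-b_jI)^{-1},$$
and again the conditions hold for $j+1$.

After $k'$ steps the least eigenvalue of $A$ exceeds
$$b_{k'}=\frac{k'}k\Big(\frac1{1+3x}-x\Big)\ge\frac{k'}k(1-4x).$$
Each step takes $O(kr^2)$ flops. \qed

\begin{thebibliography}{GLPSZ19}

\bibitem[AB13]{AB13} H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, {\em SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem[ALSW21]{ALSW21} Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang, Near-optimal discrete optimization for experimental design: a regret minimization approach, {\em Math. Program.} 186, 2021.

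\bibitem[BLWZ19]{BLWZ19} M.-F. Balcan, Y. Li, D. P. Woodruff, H. Zhang, Testing matrix rank, optimally, {\em Proc. SODA}, 2019.

\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, {\em SIAM J. Comput.} 41, 2012.

\bibitem[BY14]{BY14} W. E. Bishop, B. M. Yu, Deterministic symmetric positive semidefinite matrix completion, {\em Proc. NIPS}, 2014.

\bibitem[CD13]{CD13} J. Chiu, L. Demanet, Sublinear randomized algorithms for skeleton decompositions, {\em SIAM J. Matrix Anal. Appl.} 34, 2013; arXiv:1110.4193.

\bibitem[CY24]{CY24} A. Cortinovis, L. Ying, A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations, arXiv:2402.13975.

\bibitem[DS01]{DS01} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.

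\bibitem[GLPSZ19]{GLPSZ19} S. Go, Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao, CUR low rank approximation of a matrix at sublinear cost, arXiv:1906.04112.

\bibitem[GTZ97]{GTZ97} S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A theory of pseudoskeleton approximations, {\em Linear Algebra Appl.} 261, 1997.

\bibitem[H26]{H26} L. Huang, Revisiting CUR perturbation analysis: a local tangent-space expansion, arXiv:2605.13437.

\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, {\em SIAM Review} 53, 2011.

\bibitem[KO25]{KO25} I. Kozyrev, A. Osinsky, Subset selection for matrices in spectral norm, preprint, 2025.

\bibitem[KS14]{KS14} A. Krishnamurthy, A. Singh, On the power of adaptivity in matrix completion and approximation, arXiv:1407.3619.

\bibitem[PLSZ16]{PLSZ16} V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Superfast low-rank approximation and least squares regression, arXiv:1611.01391.

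\bibitem[PLSZ19]{PLSZ19} V. Y. Pan, Q. Luan, J. Svadlenka, L. Zhao, Low rank approximation at sublinear cost, arXiv:1906.04327.

\bibitem[ZT24]{ZT24} R. Zheng, M. Tang, Chain-linked multiple matrix integration via embedding alignment, preprint, 2024.

\end{thebibliography}

\end{document}
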